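\documentclass[12pt]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
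\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fK}{\mathfrak K}
\newcommand{\fL}{\mathfrak L}
\newcommand{\fS}{\mathfrak S}
\DeclareMathOperator{\dist}{dist}

\title{Small-time approximate controllability of anyons and of many-body Schr\"odinger equations with magnetic drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ identical particles in $\R^d$ or $\T^d$, $d\geq 2$, driven by $d+1$, resp.\ $2d$, explicit one-body electric potentials. The drift is a magnetic Schr\"odinger operator, defined by a unitary connection of finite rank which is smooth away from collisions. Suppose that this connection is irreducible and does not split the particles into two magnetically independent clusters. We prove that every unitary operator of the $N$-body space can then be strongly approximated, up to a global phase, in arbitrarily small time. For the Friedrichs realization and bounded electric interactions, the condition is also necessary for small-time approximate controllability. In particular, $N\geq2$ free abelian anyons in the plane are small-time approximately controllable, with three controls, if and only if they are neither bosons nor fermions. We also determine the finite-dimensional unitary representations of the braid group for which free non-abelian anyons have this property.
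\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{The model}

Throughout the article $M=\R^d$ or $M=\T^d=\R^d/2\pi\Z^d$, with $d\geq 2$, and $N\geq 1$. The configuration space
$$X:=\{x=(x_1,\dots,x_N)\in M^N\,;\ x_j\neq x_l \text{ for } j\neq l\}$$
is connected and has full measure in $M^N$. Let $E\to X$ be a Hermitian vector bundle of finite positive rank, with a smooth unitary connection $\nabla_A$. We assume that the action of the permutation group $\fS_N$ on $X$ is lifted to $E$, and preserves the metric and the connection. Equivalently, $(E,\nabla_A)$ is pulled back from $X/\fS_N$. In a local orthonormal frame $\nabla_A=\nabla-iA$, where $A$ has Hermitian coefficients, and the magnetic Laplacian reads
$$-\Delta_A=\sum_{j=1}^N\big(-i\nabla_{x_j}-A_j(x_1,\dots,x_N)\big)^2 .$$
Nothing is assumed on the behaviour of $A$ near collisions or at infinity.

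The group $\fS_N$ acts on $\cK:=L^2(X,E)$ by unitary operators $\Pi_\sigma$. The state space $\cH\subset\cK$ is the subspace of invariant sections, and $\cS$ is its unit sphere. The main examples are the following.
\begin{itemize}
\item \emph{Bosons and fermions.} Here $E=X\times\C$, $A$ is a smooth permutation-invariant real $1$-form on $X$, and $\cH$ consists of the symmetric, resp.\ antisymmetric, functions.
\item \emph{Abelian anyons} \cite{LM,GMS,Wilczek}. These are bosons in $M=\R^2$ with the Aharonov--Bohm interaction
\begin{equation}\label{eq:anyons}
A_j(x)=\alpha\sum_{l\neq j}\frac{(x_j-x_l)^\perp}{|x_j-x_l|^2},\qquad \alpha\in\R .
\end{equation}
Even, resp.\ odd, integers $\alpha$ give free bosons, resp.\ fermions, after a change of gauge.
\item \emph{Non-abelian anyons.} For $M=\R^2$, the fundamental group of $X/\fS_N$ is the braid group $B_N$. Each representation $\rho:B_N\to U(r)$ defines a flat bundle $E_\rho$ with holonomy $\rho$; see the survey \cite{Lundholm}.
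\end{itemize}

An external field acts in the same way on every particle. For a function $\varphi$ on $M$, we thus introduce the \emph{one-body} potential $\widehat\varphi(x):=\sum_{j=1}^N\varphi(x_j)$, and we study the system
\begin{equation}\label{eq:schro}
\begin{cases}
i\partial_t\psi=\Big(-\Delta_A+V(x)+\sum_{\nu=1}^m u_\nu(t)\widehat{W_\nu}(x)\Big)\psi, & (t,x)\in(0,T)\times X,\\
\psi(0,\cdot)=\psi_0\in\cH .
\end{cases}
\end{equation}
The electric potential $V\in L^\infty_{\rm loc}(X,{\rm End}\,E)$ is Hermitian and commutes with permutations. The control potentials are those used for one particle in \cite{BP2,Pozzoli}. As functions of $q=(q^1,\dots,q^d)\in M$, they are
\begin{align}
&q^1,\ \dots,\ q^d,\ e^{-|q|^2/2} &&\text{if } M=\R^d,\label{eq:controls-R}\\
&\sin\la b_\mu,q\ra,\ \cos\la b_\mu,q\ra,\quad 1\leq\mu\leq d, &&\text{if } M=\T^d,\label{eq:controls-T}
\end{align}
where $(e_\mu)$ is the canonical basis of $\R^d$, $b_\mu=e_\mu$ for $\mu<d$, and $b_d=(1,\dots,1)$. Their number does not depend on $N$.

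A \emph{realization} of \eqref{eq:schro} is a choice, for every $u\in\R^m$, of a self-adjoint extension $H(u)$ in $\cH$ of the operator $-\Delta_A+V+\sum u_\nu\widehat{W_\nu}$ defined on $\cD:=C_c^\infty(X,E)\cap\cH$. There may be several, because of contact interactions. A realization determines a unitary propagator $U(T,u)$ for every piecewise constant control $u\in PWC([0,T],\R^m)$.

Let $H_0$ be the Friedrichs extension in $\cK$ of $-\Delta_A$ defined on $C_c^\infty(X,E)$. We call system \eqref{eq:schro} \emph{standard} if
\begin{equation}\label{eq:standard}
V=\widehat{V_0}+V_1,\qquad V_0\in L^\infty_{\rm loc}(M,\R)\text{ bounded below},\qquad V_1\in L^\infty(X,{\rm End}\,E),
\end{equation}
and $H(u)$ is the restriction to $\cH$ of the closure of $H_0+V+\sum u_\nu\widehat{W_\nu}$. This operator is self-adjoint by Lemma \ref{lem:standard}. We think of $V_0$ as a trap and of $V_1$ as an electric interaction. By \emph{free} anyons we mean the standard system with $V=0$.

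\begin{definition}
System \eqref{eq:schro} is \textbf{approximately controllable} if, given $\psi_0,\psi_1\in\cS$ and $\varepsilon>0$, one can find $T\geq0$, $\theta\in\R$ and $u\in PWC([0,T],\R^m)$ with $\|U(T,u)\psi_0-e^{i\theta}\psi_1\|<\varepsilon$. It is \textbf{small-time approximately controllable (STAC)} if one can always take $T\leq\varepsilon$.

It is \textbf{simultaneously STAC} if, given a unitary operator $L$ on $\cH$, a finite set $\mathcal F\subset\cS$ and $\varepsilon>0$, one can find $T\leq\varepsilon$, $\theta\in\R$ and $u\in PWC([0,T],\R^m)$ with $\|U(T,u)\psi-e^{i\theta}L\psi\|<\varepsilon$ for all $\psi\in\mathcal F$.
\end{definition}

\subsection{Bibliographic comments}

For drifts with discrete spectrum, approximate and simultaneous controllability in large time hold under non-resonance and coupling conditions; see the work of U.~Boscain, M.~Caponigro, T.~Chambrion, and M.~Sigalotti \cite{BCCS}. A positive minimal time may be needed, as shown by K.~Beauchard, J.-M.~Coron, and H.~Teismann \cite{BCT} and by I.~Beschastnyi, U.~Boscain, and M.~Sigalotti \cite{BBS}.

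The small-time control of phases is due to A.~Duca and V.~Nersesyan on $\T^d$ \cite{DN}, and to A.~Duca and E.~Pozzoli on $\R^d$ \cite{DP}. K.~Beauchard and E.~Pozzoli found the first STAC equations with multiplicative controls \cite{BP1,BP2}, and raised the problem of determining which equations are STAC. Their method has since been extended to compact manifolds \cite{Parada,BDP}, and V.~Nersesyan has obtained small-time exact controllability on the circle \cite{Nersesyan}.

Our starting point is the article \cite{Pozzoli} of E.~Pozzoli. It shows that one scalar particle, with the controls \eqref{eq:controls-R} or \eqref{eq:controls-T}, is STAC for every $C^1$ magnetic potential: the magnetic drift has no influence on small-time controllability. We show that, for several particles, it is the magnetic drift that decides the question.

With $N\geq2$, the usual saturation argument yields one-body phases only, and the main difficulty is to create entanglement. Bounded interactions need a positive time for that, as in the spin systems of N.~Khaneja, R.~Brockett, and S.~J.~Glaser \cite{KBG}. The idea that anyonic statistics can replace an interaction comes from quantum computation. S.~Lloyd \cite{Lloyd} observed that phase shifts and hoppings of abelian anyons on a lattice give a universal set of gates on encoded qubits. A.~Tosta, D.~Brod, and E.~Galv\~ao obtained similar results for one-dimensional lattice anyons \cite{TBG,TGB}. M.~Oszmaniec and Z.~Zimbor\'as \cite{OZ} studied which gates make bosonic or fermionic linear optics universal. These works concern finitely many modes, and take the hopping gates as given. We know of no previous controllability theorem for the Schr\"odinger equation of $N$ anyons in the plane.

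\subsection{Results}

\subsubsection{A necessary and sufficient condition}

For $w\in\R^{dN}$, the \emph{magnetic translation} $\tau_w$ is defined as follows: $(\tau_w\psi)(x+w)$ is the parallel transport of $\psi(x)$ along the segment $x+[0,1]w$. Since $d\geq2$, this segment lies in $X$ for almost every $x$, and $\tau_w$ is unitary on $\cK$. For $v\in\R^d$, we write $\tau^j_v$ for the translation that moves particle $j$ by $v$ and leaves the others in place. A \emph{parallel projection} is the orthogonal projection onto a subbundle of $E\to X$ preserved by parallel transport.

\begin{definition}\label{def:split}
The connection is \textbf{irreducible} if $0$ and $1$ are the only parallel projections commuting with permutations. It \textbf{splits} if there exist $1\leq k<N$ and a parallel projection $z\neq0$ such that
\begin{equation}\label{eq:split}
z\,[\tau^j_v,\tau^l_{v'}]=0\qquad\text{for all } j\leq k<l \text{ and } v,v'\in\R^d .
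\end{equation}
\end{definition}

Irreducibility means that the holonomy group over $X/\fS_N$ acts irreducibly on a fibre. To interpret \eqref{eq:split}, call \emph{$(j,l)$-rectangle} a loop in $X$ which moves, along segments, particle $j$ by $v$, then $l$ by $v'$, then $j$ by $-v$, then $l$ by $-v'$. By continuity of parallel transport, \eqref{eq:split} says that all $(j,l)$-rectangles with $j\leq k<l$ have trivial holonomy on $zE$. On this subbundle, the first $k$ particles do not interact magnetically with the others.

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume that the connection is irreducible and does not split. Then, for every $V$ as above and every realization, system \eqref{eq:schro} with the controls \eqref{eq:controls-R} or \eqref{eq:controls-T} is simultaneously STAC.
\end{theorem}

For standard systems the converse holds, with a lower bound on the time.

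\begin{theorem}\label{thm:obstruction}
Assume that system \eqref{eq:schro} is standard, and that the connection is reducible or splits. Then there exist $\psi_0,\psi_1\in\cS$ such that, for all $T\geq0$, $\theta\in\R$ and $u\in PWC([0,T],\R^m)$,
$$\|U(T,u)\psi_0-e^{i\theta}\psi_1\|\ \geq\ \frac{1}{2\sqrt{N!}}-T\|V_1\|_{L^\infty}.$$
\end{theorem}

Therefore, for a standard system,
\begin{equation}\label{eq:equivalence}
\text{STAC}\iff\text{simultaneously STAC}\iff\nabla_A\text{ is irreducible and does not split}.
\end{equation}
When $V_1=0$, these properties are also equivalent to approximate controllability without any constraint on the time. The boundedness of $V_1$ is used only in Theorem \ref{thm:obstruction}; Theorem \ref{thm:main} allows, e.g., Coulomb and contact interactions.

For $N=1$ no connection splits. Theorem \ref{thm:main} then upgrades \cite[Theorem 4]{Pozzoli}, when $A$ is smooth and $d\geq2$, from states to unitary operators. By \eqref{eq:equivalence}, the standard system for one particle in a non-abelian gauge field is STAC exactly when the holonomy is irreducible.

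\subsubsection{Bosons, fermions, and anyons}

A scalar magnetic potential $A$ is \emph{one-body up to gauge} if
$$A=\sum_{j=1}^N\la a(x_j),dx_j\ra-ig^{-1}dg$$
for some smooth maps $a:M\to\R^d$ and $g:X\to U(1)$. This is the case of particles that only feel an external magnetic field.

\begin{theorem}\label{thm:scalar}
Let $M=\R^d$, $d\geq2$, and $N\geq2$. A standard system \eqref{eq:schro} of bosons or fermions is STAC if and only if $A$ is not one-body up to gauge. In particular, a standard system of abelian anyons \eqref{eq:anyons} is STAC if and only if $\alpha\notin\Z$.
\end{theorem}

Thus a uniform electric field and one Gaussian potential control any fixed number of free anyons with $\alpha\notin\Z$, in arbitrarily small time. They do not control two free bosons or fermions in any time. If the fluxes are smeared, by replacing $|x_j-x_l|^2$ with $|x_j-x_l|^2+R^2$, $R>0$, in \eqref{eq:anyons}, then $dA$ couples different particles and the standard system is STAC for every $\alpha\neq0$.

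For non-abelian anyons, let $PB_N=\pi_1(X)$ be the pure braid group and $\sigma_1,\dots,\sigma_{N-1}$ the usual generators of $B_N$. Let $\Gamma_k$ be the kernel of the morphism $PB_N\to PB_k\times PB_{N-k}$ which records separately the first $k$ and the last $N-k$ strands.

\begin{theorem}\label{thm:braid}
Let $M=\R^2$, $N\geq2$, and let $\rho:B_N\to U(r)$ be a representation. A standard system \eqref{eq:schro} on $E_\rho$ is STAC if and only if $\rho$ is irreducible and none of the groups $\rho(\Gamma_1),\dots,\rho(\Gamma_{N-1})$ fixes a nonzero vector. This holds in particular if $\rho$ is irreducible and $1$ is not an eigenvalue of $\rho(\sigma_1)^2$.
\end{theorem}

For example, the eigenvalues of $\rho(\sigma_1)$ lie in $\{e^{-i\pi/8},e^{3i\pi/8}\}$ for Ising anyons, and in $\{e^{-4i\pi/5},e^{3i\pi/5}\}$ for Fibonacci anyons \cite{NSSFD}. Every irreducible component of these representations therefore gives a simultaneously STAC system, although braiding alone is not universal for Ising anyons.

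These results cannot be read off from the abstract Lie algebra generated on $\cD$ by the drift and the controls. Indeed, in a local parallel frame, free anyons are described by the same differential operators as free bosons. This Lie algebra thus consists of one-body operators, and does not depend on the statistics.

Our proof keeps the control of phases from \cite{DN,DP,Pozzoli}, but does not use diffeomorphisms. It has two further steps. We first build, from phases and short free flights, a Bragg beam splitter. In the high-velocity limit, familiar from inverse scattering \cite{EW,Arians}, it produces the bounded generators $\sum_j\tau^j_v\one_Q(x_j)$, which move one particle at a time over a finite distance. The limit is only weak, and we recover strong convergence by a product formula, in the spirit of Chernoff's theorem \cite{Chernoff} and of the Zeno effect \cite{MS}. We then take commutators of these generators. If two anyons move along crossing segments, the two possible orders differ by $e^{\pm2\pi i\alpha}$, so that the commutator moves both particles. In general, the $k$-particle operators obtained in this way span an ideal of a von Neumann algebra. Either this ideal vanishes for some $k$, and the connection splits, or irreducibility yields all bounded operators. The argument gives no bound on the size of the controls.

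\subsection{Structure of the article}
Section \ref{sec:notions} collects control notions and preliminary facts. Theorem \ref{thm:obstruction} is proved in Section \ref{sec:obstruction}. One-body phases are controlled in Section \ref{sec:phases}, and single-particle translations in Section \ref{sec:hops}. Theorem \ref{thm:main} is deduced in Section \ref{sec:main}, and Theorems \ref{thm:scalar} and \ref{thm:braid} in Section \ref{sec:examples}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Some control notions and preliminary facts}\label{sec:notions}

We write $H:=H(0)$, and $P:=\frac1{N!}\sum_\sigma\Pi_\sigma$ for the orthogonal projection of $\cK$ onto $\cH$. An operator on $\cK$ commuting with permutations and its restriction to $\cH$ are denoted by the same symbol. The ultraweak topology is the weak-$*$ topology of the bounded operators, seen as the dual of the trace class.

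\subsection{Weakly reachable operators}

\begin{definition}
For $T>0$, let $\cW_T\subset\cB(\cH)$ be the closure, in the weak operator topology, of
$$\{e^{i\theta}U(t,u)\,;\ \theta\in\R,\ t\in[0,T],\ u\in PWC([0,t],\R^m)\}.$$
We set $\cW:=\bigcap_{T>0}\cW_T$ and
$$\fg:=\{K=K^*\in\cB(\cH)\,;\ e^{itK}\in\cW\text{ for all }t\in\R\},\qquad \fL:=\fg+i\fg .$$
\end{definition}

The set $\cW$ is a variant of the semigroup of small-time approximately reachable operators of \cite{BP1,BP2}, which also contains non-unitary contractions. Strongly closed Lie algebras of bounded generators were used in quantum control in \cite{KZS}.

\begin{lemma}\label{lem:W}
\begin{enumerate}
\item $\cW_T\cW_{T'}\subset\cW_{T+T'}$, and $\cW$ is a weakly closed semigroup of contractions. If $L_n\in\cW_{T_n}$ and $T_n\to0$, then $(L_n)$ has weak cluster points, and they belong to $\cW$.
\item Let $K=K^*\in\cB(\cH)$. If there are $F(r)\in\cW$, $r\in\R$, with $\|F(r)-1-irK\|=o(r)$ as $r\to0$, then $K\in\fg$.
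\item $\fL$ is an ultraweakly closed complex subspace of $\cB(\cH)$, stable under adjoints and commutators.
\item If $\fL=\cB(\cH)$, then \eqref{eq:schro} is simultaneously STAC.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1.} Concatenate the controls and pass to the limit in one factor at a time, the product being separately weakly continuous. The last assertion holds because the sets $\cW_T$ are weakly compact and increase with $T$.

\emph{2.} Since all the operators involved are contractions,
$$\|F(t/n)^n-e^{itK}\|\leq n\|F(t/n)-e^{itK/n}\|\underset{n\to\infty}{\longrightarrow}0 .$$

\emph{3.} Let $K_1,K_2\in\fg$. Item 2 with $F(r)=e^{irK_1}e^{irK_2}$ gives $K_1+K_2\in\fg$. With $F(r)=e^{isK_1}e^{is'K_2}e^{-isK_1}e^{-is'K_2}$, where $ss'=r$ and $|s|=|s'|$, it gives $i[K_1,K_2]\in\fg$. The map $K\mapsto e^{itK}$ is strongly continuous on bounded sets, so the unit ball of $\fg$ is strongly closed. Being convex, it is weakly closed. Taking real and imaginary parts, we see that the unit ball of $\fL$ is weakly closed. By the Krein--\v Smulian theorem, $\fL$ is ultraweakly closed.

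\emph{4.} Every unitary operator is $e^{iK}$ for some bounded $K=K^*$, and thus lies in $\cW$. On the unitary group, the weak and strong topologies coincide.
\end{proof}

We shall identify limits of propagators through Duhamel's formula. If $\psi_s\in\cD$ is smooth in $(s,x)\in[0,t]\times X$, with support in a fixed compact subset of $X$, then for every realization
\begin{equation}\label{eq:duhamel}
\|e^{-itH(u)}\psi_0-\psi_t\|\leq\int_0^t\|(i\partial_s-H(u))\psi_s\|\,ds .
\end{equation}

\subsection{Magnetic translations}

For $w\in\R^{dN}$, the set $X_w:=\{x\,;\ x+[0,1]w\subset X\}$ is open and has full measure, so $C_c^\infty(X_w,E)$ is dense in $\cK$. Testing on this space shows that $w\mapsto\tau_w$ is strongly continuous. Moreover $(\tau_{sw})_{s\in\R}$ is a unitary group, and for $f\in L^\infty(M^N)$
$$\tau_wf(x)=f(x-w)\tau_w,\qquad \Pi_\sigma\tau_v^j\Pi_\sigma^{-1}=\tau_v^{\sigma(j)} .$$
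Define self-adjoint operators $D_{j,\mu}$ by $\tau^j_{se_\mu}=e^{-isD_{j,\mu}}$. Integrating along the segments contained in $X$, we see that $C_c^\infty(X,E)$ lies in the domain of $D_{j,\mu}$, and that $iD_{j,\mu}$ acts there as the covariant derivative with respect to $x_j^\mu$. By symmetry, the same is true on the whole domain, in the sense of distributions on $X$.

Let $\cP$ be the $*$-algebra of parallel sections of ${\rm End}\,E$ over $X$. It is finite-dimensional because $X$ is connected. Its projections are the parallel projections.

\begin{lemma}\label{lem:commutant}
A bounded operator on $\cK$ commutes with all the $\tau_v^j$ and all the multiplications $f(x_j)$, $f\in L^\infty(M)$, if and only if it belongs to $\cP$.
\end{lemma}

\begin{proof}
Such an operator commutes with $L^\infty(X)$, so it is the multiplication by some $p\in L^\infty(X,{\rm End}\,E)$. It commutes with the $D_{j,\mu}$, hence $\nabla p=i[A,p]$ in local frames, in the sense of distributions. By bootstrapping, $p$ is smooth and parallel. The converse is clear.
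\end{proof}

The next lemma says that fast particles follow straight lines, by parallel transport.

\begin{lemma}\label{lem:flight}
Let $w\in\Q^{dN}$ and $\phi\in\cK$. As $n\to\infty$ through integers such that $nw\in\Z^{dN}$,
$$\Big\|e^{-iH/(2n)}P\big(e^{in\la w,x\ra}\phi\big)-e^{-in|w|^2/2}P\big(e^{in\la w,x\ra}\tau_w\phi\big)\Big\|\longrightarrow0 .$$
\end{lemma}

\begin{proof}
By density we may take $\phi\in C_c^\infty(X_w,E)$. Let $\xi=nw$ and, for $0\leq s\leq1/(2n)$,
$$\psi_s:=P\big(e^{i\la\xi,x\ra-is|\xi|^2}\tau_{2s\xi}\phi\big)\in\cD .$$
Since $\partial_s\tau_{2s\xi}\phi=-2\la\xi,\nabla_A\ra\tau_{2s\xi}\phi$, we have
$$(i\partial_s-H)\psi_s=P\big(e^{i\la\xi,x\ra-is|\xi|^2}(\Delta_A-V)\tau_{2s\xi}\phi\big).$$
This is bounded in $\cK$ uniformly in $n$ and $s$, because $2s\xi\in[0,1]w$. By \eqref{eq:duhamel}, the error is $O(1/n)$.
\end{proof}

\subsection{Standard systems}

The following lemma uses classical cut-off arguments. For abelian anyons, its first item is essentially contained in \cite{LS}.

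\begin{lemma}\label{lem:standard}
\begin{enumerate}
\item The form domain $\cQ$ of $H_0$ is the intersection of the domains of the $D_{j,\mu}$, and the quadratic form of $H_0$ is $\sum_{j,\mu}\|D_{j,\mu}\psi\|^2$.
\item Let $W\in L^\infty_{\rm loc}(M^N,\R)$, with $W(x)\geq-C(1+|x|)$ if $M=\R^d$. Then $H_0+W$ is essentially self-adjoint on $D(H_0)\cap D(W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1.} The $D_{j,\mu}$ are closed, so their domains contain $\cQ$. Conversely, let $\psi\in\cK$ satisfy $\nabla_A\psi\in L^2$ in the sense of distributions on $X$. We approximate it by elements of $C_c^\infty(X,E)$ for the norm $\|\psi\|+\|\nabla_A\psi\|$.

The bounded sections $\psi_\delta=(1+\delta|\psi|^2)^{-1/2}\psi$ satisfy $|\nabla_A\psi_\delta|\leq2|\nabla_A\psi|$, and converge to $\psi$ in this norm by dominated convergence. After a cut-off at infinity, we may thus assume that $\psi$ is bounded and has bounded support. The collision set has codimension $d\geq2$. Logarithmic cut-offs therefore provide smooth functions $0\leq\chi_n\leq1$, vanishing near this set, with $\chi_n\to1$ a.e.\ and $\nabla\chi_n\to0$ in $L^2_{\rm loc}(M^N)$. Then $\chi_n\psi\to\psi$, and $\chi_n\psi$ has compact support in $X$. We conclude by mollifying in local frames.

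\emph{2.} On $\T^d$ the potential $W$ is bounded, so let $M=\R^d$. Suppose that $\phi\in\cK$ satisfies $\la\phi,(H_0+W)\eta\ra=\pm i\la\phi,\eta\ra$ for all $\eta\in D(H_0)\cap D(W)$. Let $\chi=\chi_0(\cdot/R)$, where $R\geq1$ and $\chi_0\in C_c^\infty(\R^{dN},\R)$ equals $1$ near the origin. Multiplication by $\chi$ maps $D(H_0)$ into $D(H_0)\cap D(W)$. Hence, for $\eta\in D(H_0)$,
$$\la\chi\phi,H_0\eta\ra=\la\phi,(\pm i-W)\chi\eta\ra+\big\la\phi,\,2\la\nabla\chi,\nabla_A\ra\eta+(\Delta\chi)\eta\big\ra .$$
The right-hand side is continuous in $\eta\in\cQ$. Thus $\chi\phi\in\cQ$, and the identity extends to $\eta\in\cQ$ with left-hand side $\la\nabla_A(\chi\phi),\nabla_A\eta\ra$. Take $\eta=\chi\phi$ and set $y=\|\nabla_A(\chi\phi)\|$. The real part gives $y^2\leq C'(R+y/R)$, so $y=O(\sqrt R)$. The imaginary part gives $\|\chi\phi\|^2\leq C'(y/R+R^{-2})$, which tends to $0$ as $R\to\infty$. Hence $\phi=0$.
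\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:obstruction}}\label{sec:obstruction}

\noindent\emph{Step 1: We reduce the proof to the construction of an invariant set.}
Let $\cO$ be a nonempty set of unit vectors of $\cK$, invariant under $e^{itH_0}$ for all $t\in\R$ and under $e^{i\widehat\varphi}$ for all measurable $\varphi:M\to\R$. The function
$$\lambda(\psi):=\sup_{\phi\in\cO}|\la\phi,\psi\ra|$$
is $1$-Lipschitz. It is invariant under these operators, and in particular under global phases.

Recall Trotter's formula \cite[Theorem VIII.31]{RS}: if $B_1,B_2$ are self-adjoint and $B_1+B_2$ is essentially self-adjoint on $D(B_1)\cap D(B_2)$, then $(e^{itB_1/n}e^{itB_2/n})^n\to e^{it\overline{(B_1+B_2)}}$ strongly. With Lemma \ref{lem:standard}, it shows that $\lambda$ is preserved by the propagator $U_0(T,u)$ of the system in which $V_1$ is replaced by $0$. Since $\|U(T,u)-U_0(T,u)\|\leq T\|V_1\|_{L^\infty}$, we get
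$$\|U(T,u)\psi_0-e^{i\theta}\psi_1\|\geq\lambda(\psi_0)-\lambda(\psi_1)-T\|V_1\|_{L^\infty}$$
for all $\psi_0,\psi_1\in\cS$. It remains to choose $\cO,\psi_0,\psi_1$ with $\lambda(\psi_0)-\lambda(\psi_1)\geq1/(2\sqrt{N!})$.

If the connection is reducible, let $z\neq0,1$ be a parallel projection commuting with permutations. It commutes with $H_0$. We take for $\cO$ the unit sphere of $z\cK$, and $\psi_0\in z\cH$, $\psi_1\in(1-z)\cH$. From now on we assume \eqref{eq:split}, and write $x=(y,y')\in M^k\times M^{N-k}$.

\medskip

\noindent\emph{Step 2: We construct nonzero finite-dimensional Hilbert spaces $F,F'$ and an isometry
$$J:L^2(M^k,F)\otimes L^2(M^{N-k},F')\to\cK,$$
acting fibrewise, through which $\tau_v^j$ acts on the first factor only if $j\leq k$, and on the second factor only if $j>k$.}
Call \emph{staircase} a path which moves one particle at a time, along finitely many segments. Let $\gamma,\gamma'$ be staircases in $M^k$ and $M^{N-k}$. Their \emph{grid} is the union of $\gamma\times\{\text{vertices of }\gamma'\}$ and $\{\text{vertices of }\gamma\}\times\gamma'$. If the grid lies in $X$, it is made of $(j,l)$-rectangles with $j\leq k<l$. Parallel transport in $zE$ along $\gamma$ and then $\gamma'$ is then the same as along $\gamma'$ and then $\gamma$.

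Fix $(c,c')\in X$. Let $\gamma_y$ be the staircase from $c$ to $y$ which moves the particles $1,\dots,k$ in this order, each along one segment. On $\T^d$, we take the displacements in $[0,2\pi)^d$. Define $\gamma'_{y'}$, from $c'$ to $y'$, in the same way. For almost every $(y,y')$, the grid of $\gamma_y$ and $\gamma'_{y'}$ lies in $X$: since $d\geq2$, the segment of one particle contains an endpoint of the segment of another only for a null set of $(y,y')$. The same holds if one of the staircases is prolonged by a step with a fixed displacement $v$.

Let $F_0$ be the fibre of $zE$ at $(c,c')$, and let $\Theta(y,y')$ be the transport from $F_0$ along $\gamma_y$ and $\gamma'_{y'}$, in either order. This defines a unitary map $\Theta:L^2(M^N,F_0)\to z\cK$. Let $j\leq k$, and let $\tilde y$ be obtained from $y$ by moving particle $j$ by $v$. This step can be exchanged with $\gamma'_{y'}$, so that
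$$(\Theta^{-1}\tau_v^j\Theta f)(\tilde y,y')=g_{j,v}(y)f(y,y')\quad\text{a.e.}$$
Here $g_{j,v}(y)\in U(F_0)$ is the holonomy of the loop formed by $\gamma_y$, the step and $\gamma_{\tilde y}^{-1}$, the other particles staying at $c'$. It does not depend on $y'$. In the same way, $\tau^l_{v'}$ is described for $l>k$ by matrices $g_{l,v'}(y')$ which do not depend on $y$.

By \eqref{eq:split}, $g_{j,v}(y)$ and $g_{l,v'}(y')$ commute for almost every $(y,y')$. The essential ranges of the $g_{j,v}$, $j\leq k$, and those of the $g_{l,v'}$, $l>k$, thus generate two commuting subgroups $G,G'$ of $U(F_0)$. An irreducible subrepresentation of $G\times G'$ in $F_0$ has the form $F\otimes F'$, where $G$ acts on $F$ and $G'$ on $F'$. We let $J$ be the restriction of $\Theta$ to $L^2(M^N,F\otimes F')$.

\medskip

\noindent\emph{Step 3: Conclusion.}
The range of $J$ reduces all the $D_{j,\mu}$, and each of them acts on one factor only. By Item 1 of Lemma \ref{lem:standard}, this range reduces $H_0$, which corresponds to $h\otimes1+1\otimes h'$. The operators $h$ and $h'$ are associated with the sums of $\|D_{j,\mu}\cdot\|^2$ over $j\leq k$ and over $j>k$. Hence $e^{itH_0}J=J(e^{ith}\otimes e^{ith'})$. One-body phases also factorize, so Step 1 applies to
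$$\cO:=\{J(\phi\otimes\phi')\,;\ \|\phi\|=\|\phi'\|=1\}.$$
Choose $\phi_0\in\cO$ supported in a product of $N$ disjoint balls of $M$. The $\Pi_\sigma\phi_0$ have disjoint supports, so $\psi_0:=(N!)^{-1/2}\sum_\sigma\Pi_\sigma\phi_0$ belongs to $\cS$ and $\lambda(\psi_0)\geq(N!)^{-1/2}$.

Next, let $n=4\cdot N!$. Choose disjoint balls $Q_1,\dots,Q_n\subset M$ and states $\eta_i\in\cS$ supported in $Q_i^N$, and set $\psi_1:=n^{-1/2}\sum_i\eta_i$. Since $|J(\phi\otimes\phi')(y,y')|=|\phi(y)|\,|\phi'(y')|$, the Cauchy--Schwarz inequality gives
$$|\la J(\phi\otimes\phi'),\psi_1\ra|\leq n^{-1/2}\sum_{i=1}^n\|\phi\|_{L^2(Q_i^k)}\|\phi'\|_{L^2(Q_i^{N-k})}\leq n^{-1/2}$$
for all unit vectors $\phi,\phi'$. Thus $\lambda(\psi_1)\leq1/(2\sqrt{N!})$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Control of one-body phases}\label{sec:phases}

In this section and the next one, the connection, the potential $V$ and the realization are arbitrary. The following proposition adapts the saturation arguments of \cite{DN,DP,Pozzoli}.

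\begin{proposition}\label{prop:phases}
For every $\varphi\in L^\infty(M,\R)$, we have $\widehat\varphi\in\fg$. Consequently $e^{i\widehat\varphi}\in\cW$ for every measurable $\varphi:M\to\R$.
\end{proposition}

\begin{proof}
The second assertion follows from the first by reducing $\varphi$ modulo $2\pi$. The map $\varphi\mapsto\widehat\varphi$ is continuous from the weak-$*$ to the ultraweak topology. By Lemma \ref{lem:W},
$$\mathcal G:=\{\varphi\in L^\infty(M,\R)\,;\ \widehat\varphi\in\fg\}$$
is therefore a weak-$*$ closed subspace, and it suffices to prove that it is weak-$*$ dense.

\medskip

\noindent\emph{Step 1: We show that $e^{i\widehat\varphi}\in\cW$ for $\varphi=\sum c_\nu W_\nu$, $c\in\R^m$.}
Let $\psi\in\cD$. We apply \eqref{eq:duhamel} with $u=-c/t$ and $\psi_s=e^{is\widehat\varphi/t}\psi$. The integrand is $\|H\psi_s\|$, which is bounded uniformly in $0\leq s\leq t$. Hence $e^{-itH(-c/t)}\to e^{i\widehat\varphi}$ strongly as $t\to0$.

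\medskip

\noindent\emph{Step 2: The case $M=\R^d$.}
Let $v\in\Q^d$ and $w=(v,\dots,v)$. By Step 1, $e^{\pm in\la w,x\ra}\in\cW$. By Lemma \ref{lem:flight},
$$e^{in|w|^2/2}\,e^{-in\la w,x\ra}\,e^{-iH/(2n)}\,e^{in\la w,x\ra}\longrightarrow\tau_w$$
strongly on $\cH$. So $\tau_w\in\cW$, and likewise $\tau_{-w}\in\cW$. Conjugating the phases of Step 1 by $\tau_w$, we find $e^{-|q-v|^2/2}\in\mathcal G$. If $f\in L^1(\R^d)$ annihilates $\mathcal G$, the continuous function $f*e^{-|q|^2/2}$ vanishes on $\Q^d$, hence everywhere. Taking Fourier transforms gives $f=0$.

\medskip

\noindent\emph{Step 3: The case $M=\T^d$.}
Let $\varphi\in\mathcal G$ be smooth, and note that $|\nabla\widehat\varphi|^2=\widehat{|\nabla\varphi|^2}$. For $\psi\in\cD$, we apply \eqref{eq:duhamel} with $u=0$ and $\psi_s=e^{i\widehat\varphi/\sqrt t}e^{-is|\nabla\widehat\varphi|^2/t}\psi$. The terms of order $1/t$ cancel, and the integrand is $O(t^{-1/2})$. Hence
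\begin{equation}\label{eq:gradient}
e^{-i\widehat{|\nabla\varphi|^2}}=\lim_{t\to0}\,e^{-i\widehat\varphi/\sqrt t}\,e^{-itH}\,e^{i\widehat\varphi/\sqrt t}\ \in\cW,
\end{equation}
where the limit is strong.

Let $\Lambda$ be the set of $k\in\Z^d$ such that $\sin\la k,q\ra$ and $\cos\la k,q\ra$ lie in $\mathcal G$. It is symmetric and contains $0,b_1,\dots,b_d$. For $k,l\in\Lambda$ and $c\in\C$, let $\varphi_1,\varphi_2\in\mathcal G$ be the real and imaginary parts of $ce^{i\la k,q\ra}+e^{-i\la l,q\ra}$. Then
$$|\nabla\varphi_1|^2+|\nabla\varphi_2|^2=|c|^2|k|^2+|l|^2-2\la k,l\ra\,{\rm Re}\big(ce^{i\la k+l,q\ra}\big).$$
As $c$ is arbitrary, \eqref{eq:gradient} shows that $k+l\in\Lambda$ whenever $\la k,l\ra\neq0$. Subtracting $e_1,\dots,e_{d-1}$ from $b_d$ one after the other, we get $e_d\in\Lambda$. So $\Lambda$ contains every $\Z e_\mu$. Finally, any $k\in\Z^d$ is reached from $b_d$ by adding successively the nonzero vectors among the $(k^\mu-1)e_\mu$, and none of these additions involves orthogonal vectors. Thus $\mathcal G$ contains all real trigonometric polynomials.
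\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Control of single-particle translations}\label{sec:hops}

For a Borel set $Q\subset M$ and $v\in\R^d$, let
$$t^j(Q,v):=\tau_v^j\,\one_Q(x_j),\qquad \mathcal T(Q,v):=\sum_{j=1}^Nt^j(Q,v).$$
The bounded operator $\mathcal T(Q,v)$ commutes with permutations.

\begin{proposition}\label{prop:hops}
For every Borel set $Q\subset M$ and every $v\in\R^d$, we have $\mathcal T(Q,v)\in\fL$.
\end{proposition}

The idea is to throw the contents of $Q$ and $Q+2v$ towards each other, so that they exchange places. When they cross, a weak standing wave reflects each particle with a small amplitude. After a second exchange, only the reflected particle has moved.

\begin{proof}
In Steps 1--3, we assume that $v\in\Q^d\setminus\{0\}$ and $Q\cap(Q+2v)=\emptyset$. We let $n\to\infty$ along a sequence of integers such that $nv\in\Z^d$ and $e^{in|v|^2/2}\to1$. Such a sequence exists by recurrence of the rotations of the circle.

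Let $\zeta:=\one_Q-\one_{Q+2v}$. For $\epsilon\in\{-1,0,1\}^N$, let $p_\epsilon$ be the indicator function of the set $\{x\,;\ \zeta(x_j)=\epsilon_j\text{ for all }j\}$, and put
$$\epsilon v:=(\epsilon_1v,\dots,\epsilon_Nv),\qquad\omega_\epsilon:=e^{in\la\epsilon v,x\ra}.$$
We use the operators
$$G_n:=\sum_\epsilon\omega_\epsilon p_\epsilon=\prod_{j=1}^Ne^{in\zeta(x_j)\la v,x_j\ra},\qquad U_n:=e^{-iH/(2n)},\qquad\Phi_n:=\sum_{j=1}^N2\cos\big(2n\la v,x_j\ra\big).$$
By Proposition \ref{prop:phases}, $G_n\in\cW$ and $\Phi_n\in\fg$.

\medskip

\noindent\emph{Step 1: We prove that $G_nU_n^2G_n$ converges strongly to a unitary operator $\Sigma\in\cW$ such that $\Sigma^2=1$.}
Let $\psi\in\cH$. We apply Lemma \ref{lem:flight}, once or twice, to each term of $G_n\psi=\sum_\epsilon P(\omega_\epsilon p_\epsilon\psi)$. This gives, in $\cH$,
\begin{equation}\label{eq:flights}
U_nG_n\psi=\sum_\epsilon\omega_\epsilon\tau_{\epsilon v}p_\epsilon\psi+o(1),\qquad U_n^2G_n\psi=\sum_\epsilon\omega_\epsilon\tau_{2\epsilon v}p_\epsilon\psi+o(1).
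\end{equation}
We have dropped $P$ because both sums are invariant under permutations. The translation by $2\epsilon v$ maps $\{p_\epsilon=1\}$ onto $\{p_{-\epsilon}=1\}$, where $G_n=\omega_{-\epsilon}=\overline{\omega_\epsilon}$. Therefore
$$G_nU_n^2G_n\psi\longrightarrow\Sigma\psi:=\sum_\epsilon\tau_{2\epsilon v}p_\epsilon\psi .$$
The operator $\Sigma$ is an isometry, and belongs to $\cW$ by Lemma \ref{lem:W}. Moreover $\Sigma^2=\sum_\epsilon\tau_{-2\epsilon v}\tau_{2\epsilon v}p_\epsilon=1$.

\medskip

\noindent\emph{Step 2: Let $\epsilon^{[j]}$ be obtained from $\epsilon$ by changing the sign of $\epsilon_j$. We prove that $K:=K_++K_-$ belongs to $\fg$, where}
$$K_\pm:=\sum_{j=1}^N\ \sum_{\epsilon\,:\,\epsilon_j=\pm1}p_{\epsilon^{[j]}}\,\tau_{-\epsilon^{[j]}v}\,\tau_{\epsilon v}\,p_\epsilon .$$
Set $Y_n:=U_nG_n$ and $Z_n:=\Sigma G_nU_n$. These operators are unitary, and $Z_nY_n\to1$ strongly by Step 1. Hence $Z_n^*-Y_n\to0$ strongly. For $\psi,\psi'\in\cH$, \eqref{eq:flights} then gives
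\begin{align*}
\la\psi',Z_n\Phi_nY_n\psi\ra&=\la Y_n\psi',\Phi_nY_n\psi\ra+o(1)\\
&=\sum_{\epsilon,\epsilon'}\sum_{j=1}^N\sum_\pm\big\la\tau_{\epsilon'v}p_{\epsilon'}\psi',\ \overline{\omega_{\epsilon'}}\,e^{\pm2in\la v,x_j\ra}\,\omega_\epsilon\,\tau_{\epsilon v}p_\epsilon\psi\big\ra+o(1).
\end{align*}
By the Riemann--Lebesgue lemma, a term tends to $0$ unless its oscillating factor is identically $1$. This happens exactly when $\epsilon_j=\mp1$ and $\epsilon'=\epsilon^{[j]}$. Thus $Z_n\Phi_nY_n\to K$ weakly. The operator $K$ is self-adjoint, being also the weak limit of $Y_n^*\Phi_nY_n$.

For $r\in\R$, the operator $Z_ne^{ir\Phi_n}Y_n$ belongs to $\cW_{2/n}$. Since $\|\Phi_n\|\leq2N$,
$$\|Z_ne^{ir\Phi_n}Y_n-Z_nY_n-irZ_n\Phi_nY_n\|\leq2N^2r^2 .$$
Let $F(r)\in\cW$ be a weak cluster point of $(Z_ne^{ir\Phi_n}Y_n)_n$. The norm is weakly lower semicontinuous, so $\|F(r)-1-irK\|\leq2N^2r^2$. By Item 2 of Lemma \ref{lem:W}, $K\in\fg$.

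\medskip

\noindent\emph{Step 3: We isolate $K_+$.}
The operator $K_+$ lowers the number $\widehat{\one_Q}$ of particles in $Q$ by one, and $K_-$ raises it by one. So $[K,\widehat{\one_Q}]=K_+-K_-$, and $K_+\in\fL$.

If $\epsilon_j=1$, the net effect of $\tau_{-\epsilon^{[j]}v}\tau_{\epsilon v}$ on positions is to move particle $j$ by $2v$. The factor $p_{\epsilon^{[j]}}$ in $K_+$ is thus redundant, and $\tau^j_{-2v}\tau_{-\epsilon^{[j]}v}\tau_{\epsilon v}$ is the multiplication by a field of unitary matrices. If moreover $\epsilon_l=0$ for all $l\neq j$, then $\tau_{-\epsilon^{[j]}v}\tau_{\epsilon v}=\tau^j_v\tau^j_v=\tau^j_{2v}$. Hence
\begin{equation}\label{eq:Kplus}
K_+=\sum_{j=1}^N\tau^j_{2v}\,g_j,\qquad g_j\in L^\infty(X,{\rm End}\,E),\quad|g_j(x)|\leq\one_Q(x_j),
\end{equation}
and $g_j(x)=1$ whenever $x_j\in Q$ and no other particle lies in $Q\cup(Q+2v)$.

\medskip

\noindent\emph{Step 4: Conclusion.}
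Let $Q$ be any bounded Borel set and $v\in\Q^d\setminus\{0\}$, so that $2v\neq0$ in $M$. Partition $Q$ into finitely many Borel sets of diameter at most $\delta<\dist_M(2v,0)$. Steps 1--3 apply to each of them. Summing the operators \eqref{eq:Kplus}, we get $\sum_j\tau^j_{2v}g_j^\delta\in\fL$, with $|g_j^\delta(x)|\leq\one_Q(x_j)$ and
$$g_j^\delta(x)=\one_Q(x_j)\quad\text{if }\dist\big(x_l,\{x_j,x_j+2v\}\big)>\delta\text{ for all }l\neq j .$$
By dominated convergence, this operator tends strongly to $\mathcal T(Q,2v)$ as $\delta\to0$. Its norm is at most $N$, so $\mathcal T(Q,2v)\in\fL$. Unbounded sets $Q$ and arbitrary vectors of $\R^d$ are obtained by further bounded strong limits.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

By Lemma \ref{lem:W}, we have to prove that $\fL=\cB(\cH)$. Besides the bicommutant theorem, we use two classical facts about a von Neumann algebra $\cN$ with commutant $\cN'$ \cite[Section II.3]{Takesaki}.
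\begin{itemize}
\item[(F1)] Every ultraweakly closed two-sided ideal of $\cN$ has the form $z\cN$, with $z$ a projection in the centre of $\cN$.
\item[(F2)] If $e\in\cN'$ is a projection, the restriction of $\cN$ to the range of $e$ is a von Neumann algebra, whose commutant is $e\cN'e$.
\end{itemize}
It is convenient to work with labelled particles. We set
$$\fK:=\{a\in\cB(\cK)\,;\ Pa|_{\cH}\in\fL\}.$$
This space is ultraweakly closed and stable under adjoints. The operators $a$ and $\Pi_\sigma a\Pi_\sigma^{-1}$ have the same compression to $\cH$. Since $\mathcal T(Q,v)$ commutes with $P$, Proposition \ref{prop:hops} gives
\begin{equation}\label{eq:rules}
t^1(Q,v)\in\fK,\qquad[\mathcal T(Q,v),\fK]\subset\fK .
\end{equation}

For $1\leq k\leq N$, let $\cM_k$ be the von Neumann algebra on $\cK$ generated by the $\tau_v^j$ and the $f(x_j)$, for $j\leq k$, $v\in\R^d$ and $f\in L^\infty(M)$. Its elements commute with the functions of $x_{k+1},\dots,x_N$ and with the permutations of these variables. They need not commute with $\tau_v^l$ for $l>k$. By Lemma \ref{lem:commutant}, $\cM_N'=\cP$.

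\begin{definition}
A \textbf{$k$-hop} is an operator $a\in\cM_k$ for which there exists a \textbf{shift} $(w_1,\dots,w_k)\in(M\setminus\{0\})^k$ such that
$$a\,f(x_j)=f(x_j-w_j)\,a\qquad\text{for all }j\leq k\text{ and }f\in L^\infty(M).$$
It is \textbf{good} if $a\,g(x_1,\dots,x_k)\in\fK$ for every $g\in L^\infty(M^k)$. We denote by $\cJ_k$ the ultraweakly closed span of the good $k$-hops.
\end{definition}

Clearly $\cJ_k\subset\fK\cap\cM_k$.

\begin{proposition}\label{prop:ideals}
Each $\cJ_k$ is a two-sided ideal of $\cM_k$. Moreover $\cJ_1\neq\{0\}$, and
$$[\tau_v^{k+1},\cJ_k]\subset\cJ_{k+1}\qquad\text{for all }k<N\text{ and }v\in\R^d .$$
\end{proposition}

\begin{proof}
\emph{Step 1: We prove that goodness is a local property.}
For $R=Q_1\times\dots\times Q_k$, we write $\one_R=\one_R(x_1,\dots,x_k)$. Let $a$ be a $k$-hop. Assume that, for almost every point of $M^k$, we have $a\one_R\in\fK$ for all sufficiently small cubes $R$ centred at this point. The space $\{g\in L^\infty(M^k)\,;\ ag\in\fK\}$ is weak-$*$ closed. By Lebesgue's differentiation theorem, its annihilator in $L^1(M^k)$ is trivial. Hence $a$ is good.

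In particular, \eqref{eq:rules} shows that $\tau_v^1$ is a good $1$-hop when $v\neq0$ in $M$. So $\cJ_1\neq\{0\}$.

In Steps 2 and 3, $a$ is a good $k$-hop with shift $w$, and $b:=a\one_R\in\fK$. For $j\leq k$ we have $b=\one_{Q_j+w_j}(x_j)\,b\,\one_{Q_j}(x_j)$. Therefore
\begin{equation}\label{eq:vanish}
t^j(Q,v)\,b=0\ \text{ if }Q\cap(Q_j+w_j)=\emptyset,\qquad b\,t^j(Q,v)=0\ \text{ if }(Q+v)\cap Q_j=\emptyset .
\end{equation}
For $l>k$, the function $\one_Q(x_l)$ commutes with $a$, and $\one_R$ commutes with $\tau^l_v$. Therefore
\begin{equation}\label{eq:spectator}
[t^l(Q,v),b]=[\tau_v^l,a]\,\one_R\,\one_Q(x_l).
\end{equation}

\medskip

\noindent\emph{Step 2: We prove that $[\tau_v^{k+1},a]$ is a good $(k+1)$-hop if $k<N$ and $v\neq0$ in $M$.}
It is a $(k+1)$-hop with shift $(w,v)$. For almost every $(x_1,\dots,x_{k+1})$, we have $x_{k+1}\neq x_j+w_j$ and $x_{k+1}+v\neq x_j$ for all $j\leq k$. Let $R\times Q$ be a small cube centred at such a point. By \eqref{eq:rules}, \eqref{eq:vanish} and \eqref{eq:spectator},
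$$\sum_{l>k}[\tau_v^l,a]\,\one_R\,\one_Q(x_l)=[\mathcal T(Q,v),b]\in\fK .$$
The $N-k$ terms of this sum are conjugate under permutations of $k+1,\dots,N$, so they have the same compression to $\cH$. Hence $[\tau_v^{k+1},a]\one_{R\times Q}\in\fK$, and Step 1 applies.

\medskip

\noindent\emph{Step 3: We prove that $\tau_v^ja$ is a good $k$-hop if $j\leq k$ and $w_j+v\neq0$ in $M$.}
To simplify the notation, take $j=1$. Then $\tau^1_va$ is a $k$-hop with shift $(w_1+v,w_2,\dots,w_k)$. For almost every $(x_1,\dots,x_k)$,
$$x_1+w_1\neq x_i+w_i\quad(2\leq i\leq k),\qquad x_1+w_1+v\neq x_i\quad(1\leq i\leq k).$$
Let $R$ be a small cube centred at such a point, and $Q:=Q_1+w_1$. By \eqref{eq:vanish}, all the products $t^i(Q,v)b$ and $b\,t^i(Q,v)$ with $i\leq k$ vanish, except $t^1(Q,v)b=\tau_v^1b$. Hence
$$\tau_v^1a\one_R+\sum_{l>k}[\tau_v^l,a]\,\one_R\,\one_{Q_1+w_1}(x_l)=[\mathcal T(Q,v),b]\in\fK .$$
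This remains true if $Q_1$ is replaced by any Borel subset. Partition $Q_1$ into finitely many sets of diameter at most $\delta$, and add the corresponding relations. We obtain
$$\tau_v^1a\one_R+\sum_{l>k}[\tau_v^l,a]\,\chi_{l,\delta}\in\fK,$$
where $0\leq\chi_{l,\delta}\leq1$ vanishes outside $\{x\,;\ \dist(x_l,x_1+w_1)\leq\delta\}$. As $\delta\to0$, the functions $\chi_{l,\delta}$ tend to $0$ almost everywhere. Thus $\tau_v^1a\one_R\in\fK$, and Step 1 applies.

\medskip

\noindent\emph{Step 4: Conclusion.}
The vectors $v$ excluded in Steps 2 and 3 form a discrete set, and $v\mapsto\tau^j_v$ is strongly continuous. Hence, for every $v\in\R^d$,
$$[\tau^{k+1}_v,\cJ_k]\subset\cJ_{k+1}\quad(k<N),\qquad\tau_v^j\cJ_k\subset\cJ_k\quad(j\leq k).$$
If $a$ is a good $k$-hop, so is $f(x_j)a=af(x_j+w_j)$ for $j\leq k$. The operators $c$ such that $c\cJ_k\subset\cJ_k$ thus form an ultraweakly closed algebra containing a self-adjoint set of generators of $\cM_k$. So $\cJ_k$ is a left ideal. Finally, $a^*$ is a $k$-hop with shift $-w$, and it is good because $a^*\one_R=(a\one_{R-w})^*\in\fK$. Hence $\cJ_k$ is stable under adjoints, and is a two-sided ideal.
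\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
\emph{Step 1: We prove that $\cJ_N\neq\{0\}$.}
Otherwise, there exists $1\leq k<N$ with $\cJ_k\neq\{0\}$ and $\cJ_{k+1}=\{0\}$. By Proposition \ref{prop:ideals}, the elements of $\cJ_k$ commute with all the $\tau^{k+1}_{v'}$. They also commute with the permutations of $k+1,\dots,N$, hence with $\tau^l_{v'}$ for every $l>k$.

By (F1), $\cJ_k=z\cM_k$ for a nonzero central projection $z$ of $\cM_k$. This projection commutes with $\cM_k$, and with $\tau^l_{v'}$ and $f(x_l)$ for $l>k$. By Lemma \ref{lem:commutant}, it is a parallel projection. For $j\leq k<l$, we have $z\tau_v^j\in\cJ_k$, and so
$$z[\tau^j_v,\tau^l_{v'}]=[z\tau_v^j,\tau^l_{v'}]=0 .$$
The connection splits, contrary to the assumption.

\medskip

\noindent\emph{Step 2: We prove that $\cM_N\subset\fK$.}
Conjugation by $\Pi_\sigma$ preserves $\cM_N$ and $\cP$. The elements of $\cP$ commuting with permutations form a finite-dimensional $*$-algebra, which is spanned by its projections. By irreducibility, they are scalars.

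Write $\cJ_N=z\cM_N$, where $z\neq0$ is a central projection, so that $z\in\cP$. Then $\sum_\sigma\Pi_\sigma z\Pi_\sigma^{-1}$ is a scalar $\kappa>0$. For $a\in\cM_N$, we have $z\Pi_\sigma^{-1}a\Pi_\sigma\in\cJ_N\subset\fK$, and therefore
$$a=\frac1\kappa\sum_\sigma\Pi_\sigma\big(z\,\Pi_\sigma^{-1}a\Pi_\sigma\big)\Pi_\sigma^{-1}\in\fK .$$

\medskip

\noindent\emph{Step 3: Conclusion.}
Let $\cN$ be the von Neumann algebra of the elements of $\cM_N$ commuting with permutations. By Step 2, $\cN|_{\cH}\subset\fL$. Since $\cM_N=\cP'$, the algebra $\cN$ is the commutant of the finite-dimensional $*$-algebra ${\rm span}\{p\Pi_\sigma\,;\ p\in\cP,\ \sigma\in\fS_N\}$. This span is thus equal to $\cN'$, and it contains $P$. For $p\in\cP$,
$$Pp\Pi_\sigma P=PpP=\Big(\frac1{N!}\sum_{\sigma'}\Pi_{\sigma'}p\Pi_{\sigma'}^{-1}\Big)P\in\C P,$$
again by irreducibility. By (F2), $\cN|_{\cH}$ is a von Neumann algebra with trivial commutant. Hence $\cN|_{\cH}=\cB(\cH)$, and $\fL=\cB(\cH)$.
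\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorems \ref{thm:scalar} and \ref{thm:braid}}\label{sec:examples}

By \eqref{eq:equivalence}, it only remains to make Definition \ref{def:split} explicit.

Let first $M=\R^2$. A \emph{$(j,l)$-meridian} is a small $(j,l)$-rectangle in which the segments followed by $j$ and $l$ are orthogonal and cross at their midpoints, away from the other particles. Along this loop, $x_j-x_l$ turns once around the origin. Let $Y\subset\R^{2N}$ be a connected open set such that $X$ is obtained from $Y$ by removing some of the subspaces $\{x_j=x_l\}$. Putting a disc in general position with respect to these subspaces of codimension $2$, we see that the kernel of $\pi_1(X)\to\pi_1(Y)$ is normally generated by the corresponding meridians. For $M=\R^d$ with $d\geq3$, the same argument shows that $X$ is simply connected.

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
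A connection of rank one is irreducible, and its only nonzero parallel projection is $1$. By permutation invariance, it splits if and only if all $(j,l)$-rectangles, $j\neq l$, have trivial holonomy. This holds if $A$ is one-body up to gauge, because each particle retraces its own segment.

Conversely, assume that these holonomies are trivial. Shrinking the rectangles to a point of $X$, we see that $dA$ has no component $dx_j^\mu\wedge dx_l^{\mu'}$ with $j\neq l$. So $dA=\sum_j\beta_j$, where $\beta_j$ only involves the differentials of $x_j$. Since $dA$ is closed, $\nabla_{x_l}\beta_j=0$ for $l\neq j$. The slices $\{x\in X\,;\ x_j=q\}$ are connected, hence $\beta_j=\beta(x_j)$ for a smooth closed $2$-form $\beta$ on $\R^d$. By symmetry, $\beta$ does not depend on $j$. Write $\beta=d\la a(q),dq\ra$. The form $A':=A-\sum_j\la a(x_j),dx_j\ra$ is closed, and has trivial holonomy along all rectangles. By the remarks above, with $Y=\R^{dN}$, it has trivial holonomy along every loop of $X$. Thus $g(x):=\exp(i\int^xA')$ is well defined, and $A'=-ig^{-1}dg$.

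For \eqref{eq:anyons} we have $A=\alpha\sum_{j<l}d\arg(x_j-x_l)$, and the holonomy of a meridian is $e^{\pm2\pi i\alpha}$. If $\alpha\notin\Z$, the connection therefore does not split. If $\alpha\in\Z$, then $A=-ig^{-1}dg$ with $g=\prod_{j<l}e^{i\alpha\arg(x_j-x_l)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:braid}]
Parallel subbundles of $E_\rho$ over $X$ correspond to the subspaces of $\C^r$ invariant under $\rho(PB_N)$. Those preserved by permutations correspond to the subspaces invariant under $\rho(B_N)$. So the connection is irreducible if and only if $\rho$ is.

Let $Y$ be the product of the configuration spaces of the first $k$ and of the last $N-k$ particles. Then $\Gamma_k$ is the kernel of $\pi_1(X)\to\pi_1(Y)$. Every $(j,l)$-rectangle with $j\leq k<l$ is contractible in $Y$, and the meridians among them normally generate $\Gamma_k$. Hence \eqref{eq:split} holds for $z$ if and only if $\rho(\Gamma_k)$ acts trivially on the corresponding subspace. As $\Gamma_k$ is normal in $PB_N$, the space of vectors fixed by $\rho(\Gamma_k)$ is invariant under $\rho(PB_N)$. The connection therefore splits if and only if this space is nonzero for some $k$.

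The last assertion follows because $\sigma_k^2$ belongs to $\Gamma_k$ and is conjugate to $\sigma_1^2$ in $B_N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Arians} S.~Arians, \emph{Geometric approach to inverse scattering for the Schr\"odinger equation with magnetic and electric potentials}, J. Math. Phys., 38 (1997).

\bibitem{BCT} K.~Beauchard, J.-M.~Coron, and H.~Teismann, \emph{Minimal time for the bilinear control of Schr\"odinger equations}, Systems Control Lett., 71 (2014).

\bibitem{BP1} K.~Beauchard and E.~Pozzoli, \emph{Examples of small-time controllable Schr\"odinger equations}, arXiv:2407.05698.

\bibitem{BP2} K.~Beauchard and E.~Pozzoli, \emph{Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms}, arXiv:2410.02383.

\bibitem{BBS} I.~Beschastnyi, U.~Boscain, and M.~Sigalotti, \emph{An obstruction to small-time controllability of the bilinear Schr\"odinger equation}, J. Math. Phys., 62 (2021).

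\bibitem{BCCS} U.~Boscain, M.~Caponigro, T.~Chambrion, and M.~Sigalotti, \emph{A weak spectral condition for the controllability of the bilinear Schr\"odinger equation with application to the control of a rotating planar molecule}, Comm. Math. Phys., 311 (2012).

\bibitem{BDP} R.~Buffe, A.~Duca, and H.~Parada, \emph{Saturating spaces for the squared-gradient nonlinearity on compact Riemannian manifolds via Nash embeddings}, arXiv:2610.29952.

\bibitem{Chernoff} P.~R.~Chernoff, \emph{Note on product formulas for operator semigroups}, J. Funct. Anal., 2 (1968).

\bibitem{DN} A.~Duca and V.~Nersesyan, \emph{Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation}, J. Eur. Math. Soc., 27 (2025).

\bibitem{DP} A.~Duca and E.~Pozzoli, \emph{Small-time controllability for the nonlinear Schr\"odinger equation on $\R^N$ via bilinear electromagnetic fields}, SIAM J. Control Optim., 63 (2025).

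\bibitem{EW} V.~Enss and R.~Weder, \emph{The geometrical approach to multidimensional inverse scattering}, J. Math. Phys., 36 (1995).

\bibitem{GMS} G.~A.~Goldin, R.~Menikoff, and D.~H.~Sharp, \emph{Representations of a local current algebra in nonsimply connected space and the Aharonov--Bohm effect}, J. Math. Phys., 22 (1981).

\bibitem{KZS} M.~Keyl, R.~Zeier, and T.~Schulte-Herbr\"uggen, \emph{Controlling several atoms in a cavity}, New J. Phys., 16 (2014).

\bibitem{KBG} N.~Khaneja, R.~Brockett, and S.~J.~Glaser, \emph{Time optimal control in spin systems}, Phys. Rev. A, 63 (2001).

\bibitem{LM} J.~M.~Leinaas and J.~Myrheim, \emph{On the theory of identical particles}, Nuovo Cimento B, 37 (1977).

\bibitem{Lloyd} S.~Lloyd, \emph{Quantum computation with abelian anyons}, arXiv:quant-ph/0004010.

\bibitem{Lundholm} D.~Lundholm, \emph{Properties of 2D anyon gas}, arXiv:2303.09544.

\bibitem{LS} D.~Lundholm and J.~P.~Solovej, \emph{Local exclusion and Lieb--Thirring inequalities for intermediate and fractional statistics}, Ann. Henri Poincar\'e, 15 (2014).

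\bibitem{MS} B.~Misra and E.~C.~G.~Sudarshan, \emph{The Zeno's paradox in quantum theory}, J. Math. Phys., 18 (1977).

\bibitem{NSSFD} C.~Nayak, S.~H.~Simon, A.~Stern, M.~Freedman, and S.~Das Sarma, \emph{Non-Abelian anyons and topological quantum computation}, Rev. Mod. Phys., 80 (2008).

\bibitem{Nersesyan} V.~Nersesyan, \emph{Small-time global exact controllability of nonlinear Schr\"odinger equations on the circle with bilinear controls}, arXiv:2611.29575.

\bibitem{OZ} M.~Oszmaniec and Z.~Zimbor\'as, \emph{Universal extensions of restricted classes of quantum operations}, Phys. Rev. Lett., 119 (2017).

\bibitem{Parada} H.~Parada, \emph{Small-time approximate controllability of bilinear Schr\"odinger equations on compact normal homogeneous spaces}, arXiv:2610.29940.

\bibitem{Pozzoli} E.~Pozzoli, \emph{Approximate controllability in small times of bilinear Schr\"odinger equations with magnetic drift}, arXiv:2605.23665.

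\bibitem{RS} M.~Reed and B.~Simon, \emph{Methods of Modern Mathematical Physics I: Functional Analysis}, Academic Press, 1980.

\bibitem{Takesaki} M.~Takesaki, \emph{Theory of Operator Algebras I}, Springer, 1979.

\bibitem{TBG} A.~D.~C.~Tosta, D.~J.~Brod, and E.~F.~Galv\~ao, \emph{Quantum computation from fermionic anyons on a 1D lattice}, arXiv:1812.06807.

\bibitem{TGB} A.~D.~C.~Tosta, E.~F.~Galv\~ao, and D.~J.~Brod, \emph{Gaussian optical networks for one-dimensional anyons}, arXiv:2012.12967.

\bibitem{Wilczek} F.~Wilczek, \emph{Quantum mechanics of fractional-spin particles}, Phys. Rev. Lett., 49 (1982).

\end{thebibliography}

\end{document}
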